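\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\title{A SHORT PROOF OF THE $1+O(1/n)$ APPROXIMATION\\ FOR METRIC TTP(2)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TTP(2) is the traveling tournament problem in which home stands and road trips last at most two games. For metric distances and an even number $n$ of teams, Imahori showed that it can be approximated within $1+24/n$. We give a short, self-contained proof, using the ordinary circle method and one formula for the venues. The algorithm is deterministic and runs in $O(n^3)$ time. Its ratio is at most $1+9/n$ for every even $n\ge4$, and at most $1+7/n$ when $n\equiv2\pmod4$.
\end{abstract}

\section{INTRODUCTION}

The traveling tournament problem of \citet{ENT} asks how a sports league should order its games so that the teams travel as little as possible; see \citet{survey} for a recent survey. We begin with the definitions.

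There are $n\ge4$ teams, with $n$ even. The venues of teams $i$ and $j$ are at distance $d_{ij}\ge0$. The distances are always \emph{metric}: $d_{ii}=0$, $d_{ij}=d_{ji}$ and $d_{ik}\le d_{ij}+d_{jk}$. A \emph{double round-robin tournament} has $2(n-1)$ slots. Each team plays one game per slot, and meets each opponent once at \emph{home} and once \emph{away}. A team starts at home, moves directly from each of its games to the next, and finishes at home.

\medskip
\noindent\textbf{Problem TTP(2)}\\
\textbf{Input:} $n$ teams and metric distances $(d_{ij})$.\\
\textbf{Output:} A double round-robin tournament of least total traveling distance, subject to:\\
C1 (\emph{at-most}). No team is at home in three consecutive slots, or away in three consecutive slots.\\
C2 (\emph{no-repeater}). No two teams meet in two consecutive slots.
\medskip

\citet{TW} obtained the ratio $1+16/n$ for $n\equiv0\pmod4$, $n\ge12$. The case $n\equiv2\pmod4$ was settled independently by \citet{Imahori}, with ratio $1+24/n$, and by \citet{ZX21}, with ratio about $1+12/n$. The best ratios known to us are $1+3/n$ and $1+5/n$ in the two respective cases \citep{ZX22}. The latter takes $O(n^4)$ time after derandomization, and \citet{KT} reached $1+9/n$ for $n\equiv2\pmod4$ deterministically in $O(n^3)$ time. All of these algorithms merge the teams in pairs and schedule the pairs. They then expand the meetings by several kinds of multi-slot blocks, and finish with a separately designed last phase. For $n\equiv2\pmod4$ the number of pairs is odd, and blocks of six teams are used as well.

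The schedule in this paper has no blocks and no last phase, and small values of $n$ need no separate treatment. We prove the following statement, which contains Imahori's theorem.

\medskip
\noindent\textbf{Theorem.} \emph{For every even $n\ge4$ and all metric distances, a feasible schedule for TTP(2) of length at most $1+9/n$ times the optimum can be found deterministically in $O(n^3)$ time. If $n\equiv2\pmod4$, the factor is at most $1+7/n$.}
\medskip

We run the circle method on individual teams, as \citet{YIMM}, \citet{WN} and \citet{ZX23} do for longer trips. Their trips follow a Hamilton cycle. The new ingredient here is a venue rule under which almost all trips follow one fixed perfect matching. Other borrowed ideas are credited where they are used.

\section{LOWER BOUND}

We need only the independent lower bound of \citet{CC}, whose proof we recall. Put $s(i):=\sum_j d_{ij}$ and $\Delta:=\sum_i s(i)$. Let $M$ be a minimum weight perfect matching of the teams, and let $d(M)$ be its weight. Two teams matched by $M$ are \emph{partners}.

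In a feasible schedule, each trip of team $i$ visits one or two venues. Subtract $s(i)$ from the distance that $i$ travels. What remains is $d_{jk}$ for each trip to two venues $j,k$, and $d_{ij}$ for each trip to a single venue $j$. Since $n-1$ is odd, the number of single venues is odd. Match one of them with $i$ and pair off the others arbitrarily. Together with the two-venue trips this gives a perfect matching, whose weight is at most the remainder because $d_{jk}\le d_{ij}+d_{ik}$. So team $i$ travels at least $s(i)+d(M)$, and the optimum satisfies
\begin{equation}\label{lb}
\mathrm{OPT}\ \ge\ \Delta+n\cdot d(M).
\end{equation}

\section{ALGORITHM}

Let $N:=n-1$ and $\theta:=(-1)^{n/2}$. Compute $M$, and number the teams $0,1,\dots,N$ so that the edges of $M$ are $\{0,1\},\{2,3\},\dots,\{N-1,N\}$ and
\begin{equation}\label{num}
s(0)+s(1)+s(N-1)+s(N)\le 4\Delta/n,\qquad s(N)\le\Delta/n .
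\end{equation}
For this, let the first and last edges be the two edges $\{i,j\}$ of $M$ with the smallest sums $s(i)+s(j)$, and give the number $N$ to the one of their four ends with the smallest value of $s$. Similar numberings are used by \citet{Imahori} and \citet{KT}.

We write $+$ or $+1$ for home, and $-$ or $-1$ for away. A \emph{run} in a word of signs is a maximal interval of equal signs. Set $c_0:=-1$ and $c_j:=(-1)^{\lfloor j/2\rfloor}$ for $1\le j<N$, so that
\[
c_0c_1\cdots c_{N-1}\;=\;{-}\quad{+}\quad{-}{-}\quad{+}{+}\quad{-}{-}\quad\cdots .
\]
Positions $0$, $1$ and $N-1$ are runs of length one. The other runs of $c$ are the edges $\{2,3\},\dots,\{N-3,N-2\}$ of $M$ (there are none if $n=4$). For $0\le i,j<N$ define
\begin{equation}\label{w}
w_i(j):=\begin{cases}-c_ic_j&\text{if } j\le 2\lfloor i/2\rfloor,\\ \phantom{-}c_ic_j&\text{otherwise.}\end{cases}
\end{equation}
This adapts to pairs of teams the alternating venues of the canonical schedule \citep{dW}. The first case of \eqref{w} applies to every $j<i$, to no $j>i$, and to $j=i$ exactly when $i$ is even. Hence
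\begin{equation}\label{anti}
w_i(j)=-w_j(i)\quad(i\ne j),\qquad w_i(i)=-(-1)^i .
\end{equation}

For every integer $t$ we define a \emph{round} $S_t$ by the following rule.
\begin{quote}
For each team $i<N$, write $t=i+j+qN$ with integers $q$ and $0\le j<N$. Team $i$ plays team $j$ if $j\neq i$, and plays team $N$ if $j=i$. It is at home exactly when $\theta^{q}\,w_i(j)=+1$.
\end{quote}
The pairings are those of the circle method. Two opponents $i,j<N$ get the same $q$, so by \eqref{anti} exactly one of them is at home. As $N$ is odd, exactly one $i$ satisfies $2i\equiv t\pmod N$, so team $N$ also has exactly one game. Thus $S_t$ is well defined.

Let $\overline{S}_t$ be $S_t$ with all venues exchanged. The algorithm outputs
\begin{align}
&S_0,\,S_1,\,\dots,\,S_{2N-1} &&\text{if } n\equiv2\pmod4,\label{out2}\\
&S_0,\,S_1,\,\dots,\,S_{N-1},\ \ \overline{S}_{N-2},\,\overline{S}_{N-1},\,\dots,\,\overline{S}_{2N-3} &&\text{if } n\equiv0\pmod4.\label{out0}
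\end{align}
Starting the second half two rounds back, as in \eqref{out0}, is a known device \citep{WN,ZX23}. The matching takes $O(n^3)$ time \citep{Lawler}, and everything else takes $O(n^2)$. Fig.~\ref{ex} shows an example; the proof does not depend on it.

\begin{figure}[htb]
\centering
\begin{tabular}{c|ccccccccc}
team & $S_0$&$S_1$&$S_2$&$S_3$&$S_4$&$S_5$&$S_6$&$S_7$&$S_8$\\ \hline
0&9A&1A&2H&3H&4A&5A&6H&7H&8A\\
1&8A&0H&9H&2A&3A&4H&5H&6A&7A\\
2&7A&8H&0A&1H&9A&3H&4A&5A&6H\\
3&6A&7A&8H&0A&1H&2A&9H&4A&5A\\
4&5A&6H&7H&8A&0H&1A&2H&3H&9A\\
5&4H&9A&6H&7H&8A&0H&1A&2H&3H\\
6&3H&4A&5A&9H&7A&8H&0A&1H&2A\\
7&2H&3H&4A&5A&6H&9A&8H&0A&1H\\
8&1H&2A&3A&4H&5H&6A&7A&9H&0H\\
9&0H&5H&1A&6A&2H&7H&3A&8A&4H
\end{tabular}
\caption{Opponents and venues (H for home, A for away) in the first half for $n=10$. The second half repeats the table with H and A exchanged.}
\label{ex}
\end{figure}

\section{ANALYSIS OF ALGORITHM}

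We now prove the theorem, first checking the constraints and then bounding the distance.

\paragraph{Feasibility}
Distinct teams $i,j<N$ meet in $S_t$ exactly when $t\equiv i+j\pmod N$, and teams $i$ and $N$ meet exactly when $t\equiv2i\pmod N$. So every two teams meet once in $S_0,\dots,S_{N-1}$. By the rule, $S_{t+N}$ equals $\overline S_t$ if $\theta=-1$, and equals $S_t$ if $\theta=1$. The second half of either output therefore consists of $\overline S_0,\dots,\overline S_{N-1}$ in some order, and we have a double round-robin tournament. The indices of rounds in adjacent slots differ by $\pm1$, which is not a multiple of $N$. This gives C2.

Next we show that C1 holds in the whole infinite sequence $(S_t)$. A team $i<N$ has the word of signs $w_i=w_i(0)\cdots w_i(N-1)$ in rounds $i,\dots,i+N-1$. Let $w_N$ be the word of signs of team $N$ in rounds $0,\dots,N-1$. For every team $i$, the full sequence of signs is then the concatenation
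\[
\cdots\ \ w_i\ \ (\theta w_i)\ \ w_i\ \ (\theta w_i)\ \ \cdots .
\]
We compute $w_N$ from \eqref{anti}. In round $2k<N$, team $N$ meets team $k$ with $q=0$, so its sign is $(-1)^k$. In round $2k+1<N$, it meets team $k+n/2$ with $q=-1$, so its sign is $\theta(-1)^{k+n/2}=(-1)^k$. Thus $w_N(j)=(-1)^{\lfloor j/2\rfloor}$. There are two kinds of teams.
\begin{itemize}
\item Let $i\in\{0,1,N\}$. Up to an overall sign, $w_i$ is the word ${+}{+}{-}{-}{+}{+}\cdots$ of length $N$. This word ends with $(-1)^{n/2-1}=-\theta$, while the next copy begins with $\theta$. So no run extends from one copy into the next.
\item Let $2\le i<N$. Up to an overall sign, $w_i$ is $c$ with the positions $0,\dots,2\lfloor i/2\rfloor$ negated. This splits one run of length two if $i<N-1$, and changes no run if $i=N-1$. So the runs of $w_i$ have length at most two, and the first and last have length one. A run that extends from one copy into the next thus has length two.
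\end{itemize}
Hence C1 holds in \eqref{out2}, and within each half of \eqref{out0}. In the four slots around the middle of \eqref{out0}, every team has signs of the form $x,y,-x,-y$. No three consecutive ones are equal, so C1 holds there too.

\paragraph{Approximation ratio}
We regard \eqref{out2} as one \emph{segment}, and the halves of \eqref{out0} as two segments. The first and last slots of a segment are \emph{boundary slots}. Their number $b$ is $2$ for \eqref{out2} and $4$ for \eqref{out0}. Call the game of team $i$ at the venue of $j$ \emph{exceptional} if
\[
j\in\{0,1,N-1,N\},\qquad\text{or}\quad i=N,\qquad\text{or it lies in a boundary slot.}
\]
Let $X$ be the sum of $d_{ij}$ over the exceptional games. The games of one slot form a perfect matching, whose weight is at most $s(N)$ because $d_{ij}\le d_{iN}+d_{Nj}$. So \eqref{num} gives
\begin{equation}\label{X}
X\ \le\ \bigl(s(0)+s(1)+s(N-1)+s(N)\bigr)+s(N)+b\cdot s(N)\ \le\ \frac{5+b}{n}\,\Delta .
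\end{equation}

Suppose that the game of $i$ at $j$ is not exceptional, and that the partner $j'$ of $j$ is not $i$. \emph{Then $i$ visits $j'$ in an adjacent slot.} Indeed, $c_j=c_{j'}$, and the same case of \eqref{w} applies to $j$ and $j'$, so $w_i(j)=w_i(j')$. The round of the game has an index $t=i+j+qN$. It is not in a boundary slot, so the round with index $i+j'+qN=t\pm1$ lies next to it in the same segment. In that round $i$ meets $j'$ with the same sign, that is, away.

As in the analysis of \citet{Imahori}, we add returns home, which cannot shorten a route. Send each team home after every away game, unless it visits the partner of its host in the next slot. Every trip of team $i$ now visits either both ends of an edge of $M$ or a single venue. Subtract $s(i)$ from the length of its route. As in Section~2, there remain $d_{jj'}$ for each trip to an edge $\{j,j'\}$ of $M$, and $d_{ij}$ for each trip to a single venue $j$. The trips of the first kind and the trip to the partner of $i$ contribute distinct edges of $M$, hence at most $d(M)$ in total. By the previous paragraph, every other trip consists of one exceptional game. Summing over all teams and using \eqref{X} and \eqref{lb}, the total traveling distance is at most
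\[
\Delta+n\cdot d(M)+X\ \le\ \Bigl(1+\frac{5+b}{n}\Bigr)\,\mathrm{OPT}.
\]
The factor is $1+7/n$ for $n\equiv2\pmod4$ and $1+9/n$ for $n\equiv0\pmod4$. This proves the theorem. \hfill$\square$

\section{CONCLUSIONS AND FUTURE WORK}

One minimum weight perfect matching, the circle method and the venue rule \eqref{w} suffice for a $1+O(1/n)$ approximation of metric TTP(2) for every even $n\ge4$. When $n\equiv2\pmod4$, the second half of our schedule is the first half with the venues exchanged. For those $n$, the ratio $1+7/n$ therefore also holds for the mirrored version of the problem.

Our constants are larger than those of \citet{ZX22}, and we do not know whether an equally short construction can match theirs. Whether TTP(2) can be solved exactly in polynomial time is listed as open by \citet{survey}.

\begin{thebibliography}{99}

\bibitem[Campbell and Chen(1976)]{CC}
Campbell, R.~T. and Chen, D.~S. (1976). A minimum distance basketball scheduling problem. In \emph{Management Science in Sports}, North-Holland, 15--26.

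\bibitem[de Werra(1981)]{dW}
de Werra, D. (1981). Scheduling in sports. In \emph{Studies on Graphs and Discrete Programming}, North-Holland, 381--395.

\bibitem[Easton et~al.(2001)]{ENT}
Easton, K., Nemhauser, G. and Trick, M. (2001). The traveling tournament problem: description and benchmarks. In \emph{Proc.\ CP 2001}, Springer, 580--584.

\bibitem[Imahori(2021)]{Imahori}
Imahori, S. (2021). A $1+O(1/n)$ approximation algorithm for TTP(2). arXiv:2108.08444.

\bibitem[Kanaya and Takazawa(2023)]{KT}
Kanaya, Y. and Takazawa, K. (2023). A faster deterministic approximation algorithm for TTP-2. arXiv:2310.02592.

\bibitem[Lawler(1976)]{Lawler}
Lawler, E.~L. (1976). \emph{Combinatorial Optimization: Networks and Matroids}. Holt, Rinehart and Winston.

\bibitem[Thielen and Westphal(2012)]{TW}
Thielen, C. and Westphal, S. (2012). Approximation algorithms for TTP(2). \emph{Mathematical Methods of Operations Research} 76, 1--20.

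\bibitem[Van Bulck et~al.(2026)]{survey}
Van Bulck, D., Yang, F., Goossens, D. and Trick, M. (2026). The traveling tournament problem: an overview. arXiv:2609.03612.

\bibitem[Westphal and Noparlik(2014)]{WN}
Westphal, S. and Noparlik, K. (2014). A 5.875-approximation for the traveling tournament problem. \emph{Annals of Operations Research} 218, 347--360.

\bibitem[Yamaguchi et~al.(2011)]{YIMM}
Yamaguchi, D., Imahori, S., Miyashiro, R. and Matsui, T. (2011). An improved approximation algorithm for the traveling tournament problem. \emph{Algorithmica} 61, 1077--1091.

\bibitem[Zhao and Xiao(2021)]{ZX21}
Zhao, J. and Xiao, M. (2021). The traveling tournament problem with maximum tour length two: a practical algorithm with an improved approximation bound. In \emph{Proc.\ IJCAI 2021}, 4206--4212.

\bibitem[Zhao and Xiao(2022)]{ZX22}
Zhao, J. and Xiao, M. (2022). Practical algorithms with guaranteed approximation ratio for TTP with maximum tour length two. arXiv:2212.12240. Journal version in \emph{Mathematics of Operations Research}, doi:10.1287/moor.2022.0356.

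\bibitem[Zhao and Xiao(2023)]{ZX23}
Zhao, J. and Xiao, M. (2023). A 5-approximation algorithm for the traveling tournament problem. arXiv:2309.01902.

\end{thebibliography}

\end{document}
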